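# When Gaussian Disturbances Lift the Curse of Dimensionality for Lipschitz Supervisors

Claude

*Autonomous unpublished manuscript*

## I. Problem Statement

How many labels does a robot need to imitate a supervisor that is only known to be Lipschitz? Laskey et al. [6] designed SHIV to keep this number small for high-dimensional states. Their guarantee covers the visited states with labeled ones, and such covers grow exponentially with the dimension. We show that this growth can be avoided for Lipschitz dynamics with bounded controls and Gaussian disturbances. At any fixed accuracy, polynomially many labels suffice if the horizon is fixed, or if the plant is stable and can be simulated.

**Dynamics and Supervisor.** States lie in $\mathbb R^d$. Controls lie in a closed convex subset $\mathcal U$ of the unit ball of $\mathbb R^m$, with $0\in\mathcal U$. The robot starts from a fixed $x_0$ with $u_0=0$, and

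$$x_{t+1}=f(x_t,u_t)+\sigma w_{t+1},\qquad w_t\sim N(0,I_d)\text{ independent},\quad\sigma>0. \tag{1}$$

The map $f$ is $L_x$-Lipschitz in the state and $L_u$-Lipschitz in the control. The supervisor $\tilde\pi:\mathbb R^d\to\mathcal U$ is an arbitrary $L$-Lipschitz function, with $L>0$. A label at $x$ is $\tilde\pi(x)+\zeta$, where $\zeta$ is independent noise with mean zero and $E|\zeta|^2\le1$. Here $|\cdot|$ is the Euclidean norm. The learner knows the constants, but neither $f$ nor $\tilde\pi$.

Some results use two further assumptions. A *simulator*, as in [6], samples the next state from any given state and control. The plant is *stable* if there are $C\ge1$ and $\rho\in[0,1)$ such that any two trajectories with the same controls and additive disturbances $(e_i)$, $(e_i')$ satisfy

$$|x_t-x'_t|\le C\Big(\rho^t|x_0-x_0'|+\sum_{i=1}^t\rho^{t-i}|e_i-e_i'|\Big). \tag{2}$$

In that case we also assume a known bound $r_0\ge|f(x_0,0)-x_0|$.

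**Objective.** As in DAgger [13] and SHIV, we measure the surrogate loss on the learner's own trajectories:

$$J=\frac1T\sum_{t=1}^T E\,|u_t-\tilde\pi(x_t)|^2 .$$

The expectation includes the training data. The learned policy may depend on past states.

**Results.** We prove the following, with all constants of the model held fixed.

1. For fixed $T$ and $\varepsilon$, polynomial regression on the state history reaches $J\le\varepsilon$ with demonstrations and time polynomial in $d$ (Theorem 4.4). It needs no model, simulator, stability or corrective labels. The exponent is independent of $d$, but our bound on it is very large.
2. For a stable plant and a simulator that remains available at deployment, $d^{\tilde O(1+V/\varepsilon)}$ labels suffice for every horizon (Theorem 4.6). Here $V=C^2L^2\sigma^2/(1-\rho^2)$.
3. With Gaussian label noise and large $d$, some stable plants require $d^{\Omega(V/\varepsilon)}$ labels. Without stability, the exponent must grow exponentially in $T$ for $\varepsilon\le 1/(100T)$ (Theorem 4.7).

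The first result rests on a dimension-free polynomial approximation theorem for nonlinear autoregressions (Theorem 4.3). That theorem fails if the polynomial sees only the current state (Proposition 4.5).

## II. Risky and Safe States

SHIV declares a state safe only if it is near the training data. Lemma 4.3 of [6] bounds the squared distance from a safe state to the data, and Theorem 4.4 of [6] adds a multiple of that bound to DAgger's loss. Later work also measures risk by distance [12], [19]. Under Eq. 1, this approach needs exponentially many labels.

*Proposition 2.1:* Let $Z$ be any set of $n$ states chosen before step $t$. Under every policy,

$$\Pr\big(\operatorname{dist}(x_t,Z)^2\le\sigma^2d/4\big)\le n\,e^{-0.3d}.$$

*Proof:* Given the past, $x_t$ is Gaussian with covariance $\sigma^2I$. A ball of given radius has the most mass when it is centered at the mean. Chernoff's bound gives $\Pr(\chi^2_d\le d/4)\le(e^{3/4}/4)^{d/2}\le e^{-0.3d}$. Take a union bound over $Z$. ■

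Until $n$ is exponential in $d$, SHIV therefore either flags nearly every state or has a bias term of order $d$ in its guarantee. No other worst-case certificate avoids this. For $\mathcal U=[-1,1]$, the two supervisors $\pm\min\{1,L\operatorname{dist}(x,Z)\}$ agree on $Z$. Once $d\ge4/(L\sigma)^2$, they take the values $\pm1$ at every state outside the event above. A polynomial bound must therefore control the average loss without certifying individual states.

Existing imitation guarantees do not provide such a bound. Those for general policy classes [3], [8], [15] depend on the logarithmic size or the online complexity of the class. For Lipschitz policies under uniform approximation, these are exponential in $d$. Results for continuous control [16], [18] study how a given regression error compounds.

The closest results concern supervised learning. Low-degree regression goes back to [9], and Hsu et al. [5] bound the degree needed for Lipschitz functions under product measures. Bizeul and Klartag [2] obtain minimax rates under the Gaussian measure, and under log-concave measures that are assumed to admit comparable polynomial approximation. Trajectory laws from Eq. 1 are unknown, are generally neither product nor log-concave, and depend on the policy. To our knowledge, no dimension-free polynomial approximation theorem was known for them.

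## III. Polynomial Regression on the Past

We use two learners. Throughout, $h_\alpha$ denotes the orthonormal Hermite polynomial with multi-index $\alpha$.

### A. History Regression

*Step 1.* Record $n$ trajectories on which the supervisor executes $\tilde\pi$, with a label at every state.

*Step 2.* For each $t\le T$ and each control coordinate, fit by least squares a polynomial of degree at most $k$ in $(x_1,\dots,x_t)$. To act, clip each fitted coordinate to $[-1,1]$ and project the resulting vector onto $\mathcal U$.

### B. Disturbance Regression

This learner has parameters $a,\tau,M,k,n$ and $t_0>\tau$. It uses controls from a maximal $a$-separated set $\mathcal U_a\subset\mathcal U$ containing $0$, so $|\mathcal U_a|\le(3/a)^m$ for $a\le1$.

After each transition, it calls the simulator $M$ times from $(x_{t-1},u_{t-1})$ and averages the results to get $\bar x_t$. It then computes

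$$v_t=\lambda\,(x_t-\bar x_t)/\sigma,\qquad \lambda=(1+1/M)^{-1/2}.$$

Whatever the controls are, the pairs $(w_t,v_t)$ are i.i.d., and

$$w_t=\lambda v_t+(M+1)^{-1/2}\xi_t \tag{3}$$

with $v_t$ and $\xi_t$ independent standard Gaussians. At time $t$, the *windows* are $\mathbf v=(v_i)_{t-\tau<i\le t}$ and $\mathbf u=(u_i)_{t-\tau\le i<t}$. Indices below $1$ are dropped.

*Step 1.* For every $t\le t_0$ and every window $\mathbf u$ with entries in $\mathcal U_a$, run $n$ rollouts with zero controls followed by $\mathbf u$. Request one label per rollout, at $x_t$.

*Step 2.* Set $\hat p_{t,\mathbf u}=\sum_{|\alpha|\le k}\hat c_\alpha h_\alpha$, where $\hat c_\alpha$ is the average of the label times $h_\alpha(\mathbf v)$. To act at time $t$, evaluate $\hat p_{\min(t,t_0),\mathbf u}(\mathbf v)$ at the robot's own windows, project onto $\mathcal U$, and round to $\mathcal U_a$.

The coefficient estimates are the cross-correlations of Lee and Schetzen [7]. Policies that act on recovered disturbances are familiar from linear control [1].

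## IV. Theoretical Analysis

We write $\|\cdot\|$ for the $L^2$ norm under the law in question. We first recall a regression bound that holds for every input distribution.

*Theorem 4.1 ([4, Theorem 11.3]):* Suppose $g(X)=E[Y\mid X]$ satisfies $|g|\le1$, and $\operatorname{Var}(Y\mid X)\le1$. Let $\hat g$ be the least squares fit from $n$ i.i.d. samples over a linear space $\mathcal F$ of dimension $Q$, clipped to $[-1,1]$. Then, for a universal constant $c$,

$$E\|\hat g-g\|^2\le c\,Q\,(1+\log n)/n+8\inf_{p\in\mathcal F}\|p-g\|^2 .$$

**Approximation Analysis.** Call a function *tame* if it is locally Lipschitz, and it and its gradient have at most polynomial growth. For a polynomial $p$, define

$$[p]^2=\sum_{\gamma\ne0}(E\,\partial^\gamma p)^2,$$

where $\gamma$ ranges over multi-indices. The next lemma is the Poincaré bound for Appell polynomials, which Liu and Li [10] use in another form.

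*Lemma 4.2:* Suppose a law has finite moments and satisfies $\operatorname{Var}g\le\Lambda^2\|\nabla g\|^2$ for all tame $g$, with $\Lambda\ge1$.

(i) Any prescribed values $(E\,\partial^\gamma p)_{|\gamma|\le k}$ are attained by exactly one polynomial of degree at most $k$.

(ii) Every polynomial of degree at most $k$ satisfies $\|\nabla p\|^2\le k!\,\Lambda^{2k}[p]^2$.

*Proof:* A nonzero polynomial has a derivative that is a nonzero constant. The linear map in (i) is therefore injective, and hence bijective.

For (ii), let $b_i=\sum_{|\gamma|=i}\|\partial^\gamma p\|^2$ and $j_i=\sum_{|\gamma|=i}(E\,\partial^\gamma p)^2$. A multi-index of order $i+1$ arises from at most $i+1$ multi-indices of order $i$. So $b_i\le j_i+(i+1)\Lambda^2b_{i+1}$. Iterating from $b_{k+1}=0$ gives $b_1\le\sum_{i=1}^k i!\,\Lambda^{2(i-1)}j_i$. ■

*Theorem 4.3:* For every $t$, $K$ and $\eta>0$ there is a degree $k=k(t,K,\eta)$ with the following property. In any dimension $d$, let

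$$x_s=F_s(x_1,\dots,x_{s-1})+w_s,\qquad s=1,\dots,t,$$

where the $w_s$ are independent standard Gaussians, $F_1$ is constant, and each $F_s$ is $K$-Lipschitz. Then every tame $g(x_1,\dots,x_t)$ has a polynomial $p(x_1,\dots,x_t)$ of degree at most $k$ with $\|g-p\|\le\eta\|\nabla g\|$.

*Proof:* We prove a stronger statement by induction on $t$. For every $\eta>0$ there are $k$ and $B$, depending only on $(t,K,\eta)$, such that $p$ can be chosen with

$$\deg p\le k,\qquad\|g-p\|\le\eta\|\nabla g\|,\qquad[p]\le B\|\nabla g\|. \tag{4}$$

For $t=0$ all functions are constant. Assume the statement for $t-1$, and write $z=(x_1,\dots,x_{t-1})$, $y=x_t$ and $F=F_t$. Below, a *constant* never depends on $d$, on the maps $F_s$, or on $g$.

*Changing variables.* The shear $(z,w)\mapsto(z,F(z)+w)$ and its inverse are $(1+K)$-Lipschitz. By induction, $(z,y)$ is a bi-Lipschitz image of a standard Gaussian vector, with Lipschitz constant $(1+K)^t$. Hence Lemma 4.2 applies with $\Lambda=(1+K)^t$, both to $z$ and to $(z,y)$.

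For tame $g$, put $g^\circ(z,w)=g(z,F(z)+w)$. The norms $\|\nabla g\|$ and $\|\nabla g^\circ\|$ are within a factor $1+K$ of each other. Expand $g^\circ=\sum_\alpha c_\alpha(z)h_\alpha(w)$. The coefficients $c_\alpha$ are tame. Since $w$ is independent of $z$,

$$\|g\|^2=\sum_\alpha\|c_\alpha\|^2,\qquad\|\nabla g^\circ\|^2=\sum_\alpha\big(\|\nabla c_\alpha\|^2+|\alpha|\,\|c_\alpha\|^2\big). \tag{5}$$

Let $\mathcal T_j$ be the space of polynomials of degree at most $j$ in $y$ whose coefficients are tame functions of $z$. These are exactly the tame $g$ with $c_\alpha=0$ for $|\alpha|>j$.

We prove Eq. 4 on $\mathcal T_j$ by a second induction, on $j$, with constants that also depend on $j$. The case $j=0$ is the statement for $t-1$. Let $j\ge1$, and take $g\in\mathcal T_j$ with $\|\nabla g\|=1$. Until the last step, sums over $\alpha$ run over $|\alpha|=j$.

*Approximating the leading coefficients.* By Eq. 5,

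$$\sum_\alpha\big(\|\nabla c_\alpha\|^2+\|c_\alpha\|^2\big)\le(1+K)^2 .$$

Apply the statement for $t-1$ to each $c_\alpha$, with accuracy $\eta_1=\min\{1,\eta/(2+2K)\}$. This gives constants $k_1,B_1$ and polynomials $p_\alpha(z)$ of degree at most $k_1$ such that

$$\sum_\alpha\|c_\alpha-p_\alpha\|^2\le\frac{\eta^2}4,\qquad\sum_\alpha\big((Ep_\alpha)^2+[p_\alpha]^2\big)\le(2+B_1^2)(1+K)^2. \tag{6}$$

The second bound uses $|Ep_\alpha|\le\|c_\alpha\|+\|\nabla c_\alpha\|$. Define

$$e(z,y)=\sum_\alpha(c_\alpha-p_\alpha)(z)\,h_\alpha(y-F(z)).$$

Eqs. 5 and 6 give $\|e\|\le\eta/2$. Lemma 4.2(ii) bounds $\sum_\alpha\|\nabla p_\alpha\|^2$ by a constant, so Eq. 5 also bounds $\|\nabla e\|$ by a constant. Moreover,

$$\partial_y^\alpha(g-e)=\sqrt{\alpha!}\;p_\alpha(z)\qquad\text{for }|\alpha|=j .$$

*Cancelling the leading coefficients.* We need a polynomial in $(z,y)$ with these leading coefficients and with a gradient bounded independently of $d$. By Lemma 4.2(i), there is a polynomial $q$ of degree at most $k_1+j$ with

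$$E\,\partial_z^\gamma\partial_y^\alpha q=\sqrt{\alpha!}\;E\,\partial^\gamma p_\alpha\qquad\text{for }|\alpha|=j\text{ and all }\gamma,$$

and with every other derivative, including $q$ itself, of mean zero.

For $|\alpha|=j$, all derivatives of $\partial_y^\alpha q-\sqrt{\alpha!}\,p_\alpha$, including that of order zero, have mean zero. So this polynomial vanishes. For the same reason, every $y$-derivative of $q$ of order greater than $j$ vanishes. Consequently,

$$r=g-e-q\in\mathcal T_{j-1}.$$

Since $\alpha!\le j!$, Eq. 6 bounds $[q]$ by a constant. Lemma 4.2(ii) then bounds $\|\nabla q\|$. Thus $\|\nabla r\|\le B_2$ for a constant $B_2\ge1$.

Apply the case $j-1$ to $r$ with accuracy $\eta/(2B_2)$, and call the resulting polynomial $p'$. Then $p=q+p'$ satisfies

$$\|g-p\|\le\|e\|+\|r-p'\|\le\eta .$$

Its degree and $[p]\le[q]+[p']$ are bounded by constants. This proves Eq. 4 on $\mathcal T_j$.

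*Removing the restriction on $y$.* For a general tame $g$, let $g_j\in\mathcal T_j$ keep the terms with $|\alpha|\le j$. By Eq. 5,

$$\|g-g_j\|\le\frac{1+K}{\sqrt{j+1}}\,\|\nabla g\|,\qquad\|\nabla g_j\|\le(1+K)^2\|\nabla g\|.$$

Choose $j$ with $(1+K)/\sqrt{j+1}\le\eta/2$. Then apply Eq. 4 to $g_j$ with accuracy $\eta/(2(1+K)^2)$. ■

**History Regression Analysis.** Theorem 4.3 applies to the supervisor's closed loop, even though the learner never identifies it.

*Theorem 4.4:* Fix $T,m,L,L_x,L_u,\sigma$ and $\varepsilon>0$. There are $k$ and $c$, independent of $d$, such that the following holds for every $f$ and $\tilde\pi$ as in Sec. I. History regression with $n=\lceil c\,d^k\log(2d)\rceil$ demonstrations runs in time polynomial in $d$ and achieves $J\le\varepsilon$. The expected total variation distance between the learner's and the supervisor's laws of $(x_1,\dots,x_T)$ is also at most $\varepsilon$.

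*Proof:* Under the supervisor, the states $x_t/\sigma$ satisfy the hypothesis of Theorem 4.3 with $K=L_x+L_uL$. In these coordinates, each coordinate of $\tilde\pi$ is $L\sigma$-Lipschitz. Given $\eta$, let $k=\max_{t\le T}k(t,K,\eta)$.

The regression space has dimension $Q\le(Td+1)^k$, and projection onto $\mathcal U$ cannot increase the error. By Theorem 4.1, the expected squared error at each time, under the supervisor's law, is at most

$$\delta=m\big(c'Q(1+\log n)/n+8\eta^2L^2\sigma^2\big),$$

where $c'$ is universal.

Let $\tilde P$ and $\hat P$ be the supervisor's and the learner's trajectory laws. Their transitions are Gaussians with the same covariance. The chain rule gives $E\,\mathrm{KL}(\tilde P\|\hat P)\le TL_u^2\delta/(2\sigma^2)$, and Pinsker's inequality gives

$$E\,\mathrm{TV}(\tilde P,\hat P)\le\frac{L_u}{2\sigma}\sqrt{T\delta}.$$

The average surrogate loss is a function of the state trajectory with values in $[0,4]$. Hence $J\le\delta+4E\,\mathrm{TV}(\tilde P,\hat P)$. Choosing $\eta$ small and then $c$ large makes both bounds at most $\varepsilon$, uniformly in $d$. The computation consists of $mT$ least squares problems of polynomial size. ■

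Although the supervisor uses only the current state, the polynomial needs the history. The example comes from tensor PCA [11].

*Proposition 4.5:* Let $\sigma=m=L=1$ and $\mathcal U=[-1,1]$. There is a constant $L_x$ and a sequence of instances with $d\to\infty$ such that, for every fixed $k$ and all large $d$, every polynomial $p$ of degree at most $k$ satisfies $\|p(x_2)-\tilde\pi(x_2)\|\ge1/2$.

*Proof:* Let $d=r^3$ and $x_0=0$. Let $s(x)$ consist of the first $r$ coordinates of $x$, each clipped to $[-1,1]$. Put $f(x,u)=(\beta/r)\,s(x)^{\otimes3}$, which is $3\beta$-Lipschitz. Then $x_2=(\beta/r)s^{\otimes3}+w_2$, where $s=s(x_1)$ has independent symmetric coordinates with $Es_i^2>1/2$.

*A Lipschitz supervisor can recover a coordinate of $s$.* Let $\hat s(y)$ minimize $|y-(\beta/r)b^{\otimes3}|$ over $b\in[-1,1]^r$. Evaluate it at $y=x_2+w'$, with $w'$ an independent standard Gaussian.

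A standard Gaussian tensor $G$ satisfies $E\sup_{|b|\le1}|\langle G,b^{\otimes3}\rangle|=O(\sqrt r)$ [17]. Comparing the objective at $\hat s$ and at $s$ therefore gives $E|\hat s^{\otimes3}-s^{\otimes3}|^2=O(r^3/\beta)$. With $S=(|\hat s|^2+|s|^2)/2$,

$$|\hat s^{\otimes3}-s^{\otimes3}|^2\ge2\big(S^3-\langle\hat s,s\rangle^3\big)\ge\tfrac34S^2|\hat s-s|^2 .$$

Since $|s|^2\ge r/4$ with probability tending to one, $E|\hat s-s|^2=O(r/\beta)+o(r)$. Fix a large $\beta$. For large $r$, some coordinate $i$ then has $\|\hat s_i-s_i\|\le0.1$.

Define $\tilde\pi(x)=E\,\hat s_i(x+w')$. This is the Gaussian smoothing of a function bounded by $1$, so it is $1$-Lipschitz. Jensen's inequality gives $\|\tilde\pi(x_2)-s_i\|\le0.1$.

*Polynomials cannot recover it.* Schramm and Wein [14, Theorem 2.2] show the following for a signal observed in independent standard Gaussian noise. Every $p$ of degree at most $k$ satisfies

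$$\big(E[p(x_2)s_i]\big)^2\le\|p(x_2)\|^2\sum_{|\alpha|\le k}\kappa_\alpha^2/\alpha!,$$

where $\kappa_\alpha$ is the joint cumulant of $s_i$ and the signal entries listed by $\alpha$.

Take $|\alpha|=j$. By sign symmetry, $\kappa_\alpha=0$ unless every index occurs an even number of times among $i$ and the $3j$ indices of those entries. This leaves $O(r^{(3j-1)/2})$ choices of $\alpha$, each with $|\kappa_\alpha|=O(r^{-j})$. Also $\kappa_0=0$. The sum therefore tends to zero, so $\|p(x_2)-s_i\|^2\ge1/2-o(1)$. The triangle inequality finishes the proof. ■

**Disturbance Regression Analysis.** Stability and a simulator give an explicit exponent that does not depend on the horizon. Define

$$V=\frac{C^2L^2\sigma^2}{1-\rho^2},\qquad\Gamma=\frac{CLL_u}{1-\rho},\qquad A=\log\Big(2+\frac{m(1+V+\Gamma)}{(1-\rho)\varepsilon}\Big).$$

*Theorem 4.6:* Suppose the plant is stable and a simulator is available during training and deployment. For $\varepsilon\in(0,1]$, disturbance regression can be tuned to achieve $J\le\varepsilon$ for every $T$, using at most $c\,d^k\log(2+d+r_0)$ labels, where

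$$k=O\Big(\Big(1+\frac V\varepsilon\Big)\frac{m^2A^4}{(1-\rho)^2}\Big).$$

The implied constant is universal, and $c$ does not depend on $d$, $T$ or $r_0$. The policy makes at most $k$ simulator calls per step. Training time is polynomial in the stated label bound.

*Proof:* Let $a=\sqrt\varepsilon/6$, $N=(3/a)^{m\tau}$ and $\ell=m+2+2\log N$. There are at most $N$ control windows. Choose $\tau$ to be the least positive integer with

$$\Gamma\rho^\tau\le a\qquad\text{and}\qquad4V\ell\rho^{2\tau}\le a^2 .$$

Then $\tau=O(A/(1-\rho))$ and $\ell=O(mA^2/(1-\rho))$. Set

$$M=\lceil4V\ell/a^2\rceil,\qquad k=\lceil(M+1)\log(N/a^2)\rceil,\qquad Q=(\tau d+1)^k,\qquad n=\lceil2NQ/a^2\rceil .$$

Finally, let $R=C(r_0+\sigma\sqrt d)/(1-\rho)$, and let $t_0>\tau$ be least with $LCR\rho^{t_0}\le a$. The number of labels is at most $t_0Nn$, which gives the stated bounds.

Fix $t\le t_0$. For each control window $\mathbf u$, consider the trajectory driven by the actual disturbances and by zero controls followed by $\mathbf u$. Let $Y_{\mathbf u}$ be the supervisor's control at its state at time $t$. Let $y_{\mathbf u}=E[Y_{\mathbf u}\mid\mathbf v]$, and let $p_{\mathbf u}$ be the Hermite truncation of $y_{\mathbf u}$ to degree $k$.

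The robot's own window depends on the disturbances, so we bound each source of error over all windows at once.

*Old controls.* Replacing a control by zero acts as a disturbance of size at most $L_u$. By Eq. 2, the robot's own window satisfies $|\tilde\pi(x_t)-Y_{\mathbf u}|\le\Gamma\rho^\tau\le a$.

*Unobserved noise.* Given $\mathbf v$, the variable $Y_{\mathbf u}$ is a function of the $\xi_i$ inside the window and the $w_i$ before it. These are independent standard Gaussians. By Eqs. 2 and 3 and Cauchy–Schwarz, this function is $b$-Lipschitz, where

$$b^2=V\Big(\frac1{M+1}+\rho^{2\tau}\Big)\le\frac{a^2}{2\ell}.$$

The Gaussian Poincaré inequality bounds the conditional mean of $|Y_{\mathbf u}-y_{\mathbf u}|$ by $b\sqrt m$. By Gaussian concentration, it exceeds $b(\sqrt m+r)$ with probability at most $e^{-r^2/2}$. A union bound and integration give

$$E\max_{\mathbf u}|Y_{\mathbf u}-y_{\mathbf u}|^2\le2b^2(m+2\log N+2)\le a^2 .$$

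*Truncation.* For the disturbance window $\mathbf w$, we have $E[h_\alpha(\mathbf w)\mid\mathbf v]=\lambda^{|\alpha|}h_\alpha(\mathbf v)$. Since $|Y_{\mathbf u}|\le1$,

$$\sum_{\mathbf u}E|y_{\mathbf u}-p_{\mathbf u}|^2\le N\lambda^{2k}\le Ne^{-k/(M+1)}\le a^2 .$$

*Estimation.* Each $\hat c_\alpha$ is unbiased for the corresponding coefficient of $p_{\mathbf u}$, with mean squared error at most $2/n$. At deployment, $\mathbf v$ is standard Gaussian and independent of the training data. Hence

$$\sum_{\mathbf u}E|\hat p_{t,\mathbf u}(\mathbf v)-p_{\mathbf u}(\mathbf v)|^2\le2NQ/n\le a^2 .$$

Projection cannot increase the error, and rounding adds at most $a$. Minkowski's inequality gives $\|u_t-\tilde\pi(x_t)\|\le5a$.

For $t>t_0$, define $Y_{\mathbf u}$ from a trajectory restarted at $x_0$ at time $t-t_0$. The pair $(Y_{\mathbf u},\mathbf v)$ then has the same law as at time $t_0$. Comparing the zero-control trajectory with the constant trajectory $x_0$ in Eq. 2 shows that their $L^2$ distance never exceeds $R$. The restart therefore changes all the $Y_{\mathbf u}$ by at most a common random amount, whose $L^2$ norm is at most $LCR\rho^{t_0}\le a$. Thus $\|u_t-\tilde\pi(x_t)\|\le6a=\sqrt\varepsilon$ for every $t$. ■

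**Lower Bounds.** The hard supervisors are smoothed random polynomials, as in the entropy estimates of [2].

*Theorem 4.7:* Let $\mathcal U=[-1,1]$, $x_0=0$, $k\ge1$ and $d\ge3k^2$. Let the label noise be $N(0,\varsigma^2)$, with $0<\varsigma\le1$. Suppose that either

(a) $f\equiv0$ and $100\varepsilon\le\min\{1,L^2\sigma^2/k\}$, or

(b) $f(x,u)=2x$ and $100\varepsilon T\le\min\{1,4^{T-1}L^2\sigma^2/k\}$.

A learner that achieves $J\le\varepsilon$ for every $L$-Lipschitz supervisor needs a budget of at least

$$\binom dk\Big/\big(49\log(1+\varsigma^{-2})\big)$$

labels. This holds even if it knows $f$ and adaptively queries arbitrary states.

*Proof:* In case (a), every state has law $N(0,\bar\sigma^2I)$ with $\bar\sigma=\sigma$. In case (b), $x_T$ has such a law with $\bar\sigma^2\ge4^{T-1}\sigma^2$. Rescale states by $\bar\sigma$, and put $b=\min\{1,L\bar\sigma/\sqrt k\}$.

Take the conditional mean of the learner's control given the current state and the trained policy. Average it over time in case (a), and use time $T$ in case (b). By Jensen's inequality, this gives an estimate $\hat g$ with $E\|\hat g-\tilde\pi\|^2\le b^2/100$ under the standard Gaussian law.

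Let $N=\binom dk$. For independent uniform signs $\theta_S$, define

$$p_\theta(x)=N^{-1/2}\sum_{|S|=k}\theta_S\prod_{i\in S}x_i .$$

Then $\|p_\theta\|=1$. For independent uniform $k$-sets $S$ and $S'$,

$$E_{\theta,x}\,p_\theta^4\le3E\,3^{|S\cap S'|}\le3(1+2k/d)^k\le6 .$$

The middle step compares sampling without and with replacement. Hölder's inequality gives $E|p_\theta|\ge1/\sqrt6$.

With $\lambda^2=k/(k+1)$ and $w$ standard Gaussian, define

$$\tilde\pi_\theta(x)=b\,E_w\operatorname{sign}p_\theta\big(\lambda x+\sqrt{1-\lambda^2}\,w\big).$$

Gaussian integration by parts shows that $\tilde\pi_\theta$ is $b\sqrt k$-Lipschitz, so it is $L$-Lipschitz before rescaling. The smoothing operator is self-adjoint and multiplies $p_\theta$ by $\lambda^k\ge e^{-1/2}$. Therefore $E\langle\tilde\pi_\theta,p_\theta\rangle\ge b/\sqrt{6e}$.

We may clip $\hat g$ to $[-b,b]$ without increasing its error. Then

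$$E\langle\hat g,p_\theta\rangle\ge b/\sqrt{6e}-b/10\ge b/7 .$$

For fixed $g$ with $\|g\|\le b$, the variable $\langle g,p_\theta\rangle$ is centered and sub-Gaussian with variance proxy $b^2/N$. The Donsker–Varadhan inequality gives $E\langle\hat g,p_\theta\rangle\le b\sqrt{2I(\theta;\hat g)/N}$. Hence $I(\theta;\hat g)\ge N/98$.

The dynamics carry no information about $\theta$, and each label contributes at most $\frac12\log(1+\varsigma^{-2})$. ■

## V. Discussion of Analysis

Under Eq. 1, a rollout almost never comes close to a previously labeled state. A Lipschitz supervisor nevertheless responds to the disturbances mainly through low-degree interactions, and these can be learned from polynomially many labels. The exponential cost in Proposition 2.1 comes from certifying states one at a time.

For stable plants, the ratio $V/\varepsilon$ sets the exponent. The quantity $V$ bounds the variance that the disturbances induce in each coordinate of the supervisor's control under fixed robot controls. The plant in Theorem 4.7(a) is stable with $V=L^2\sigma^2$, so Theorem 4.6 is optimal in this ratio up to logarithmic factors, for fixed $m$ and $\rho$. In particular, no learner is polynomial in $d$ and $1/\varepsilon$ jointly when labels have fixed Gaussian noise.

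Theorem 4.4 needs weaker assumptions, but it is qualitative. Its nested inductions give a very rapidly growing exponent, and Theorem 4.7(b) shows only that exponential growth in $T$ is necessary. We have not obtained a horizon-independent exponent for stable plants without a simulator. Both upper bounds use additive Gaussian disturbances and policies with memory. Proposition 4.5 shows that polynomial regression needs this memory, but it does not rule out other memoryless learners.
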